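# Exact Risk-Level Decompositions in Markov Decision Processes: A Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic programs that augment the state of a Markov decision process with a risk level are exact for value-at-risk (VaR) and entropic risk, but fail for conditional value-at-risk (CVaR). Under a mild semicontinuity assumption, we determine when such a program can be exact. We first show that whenever the optimal values of a family of objectives obey a Bellman equation, they carry exactly the same information as the optimal values of a family of expected utilities. The objectives need not be coherent, convex or homogeneous. We then list all families of monetary risk measures that are ordered by a risk level and exact for every discount factor. They are VaR, the entropic measures, and one family of partial-moment shortfall measures for each order $p\ge1$, with their risk-seeking mirror images. It follows that the risk-level decomposition of CVaR has exactly one risk-averse repair, the family of order one. Its Bellman equation yields a single policy that is optimal for every CVaR level.

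## 1 Introduction

A reinforcement learning (RL) agent is usually asked to maximize its expected return in a Markov decision process (MDP). When a rare bad outcome matters more than the average one, as in medical or financial decisions, the expectation is replaced by a risk measure of the return. The most common choice is CVaR (Rockafellar & Uryasev, 2002). Such *static* objectives are easy to interpret, but they generally have no Bellman equation on the original state space.

Two ways of enlarging that space have been studied. *Primal* methods track the accumulated reward and optimize an expected utility (Bäuerle & Ott, 2011; Bäuerle & Rieder, 2014; Ávila Pires et al., 2025; Muni et al., 2026). *Dual*, or *risk-level*, methods track a parameter of the risk measure and aim for one policy that serves every level (Chow et al., 2015; Pflug & Pichler, 2016). The second approach is exact for entropic risk (Chung & Sobel, 1987) and for VaR (Li et al., 2022; Hau et al., 2023). However, Hau et al. (2023) refuted the recursions proposed for CVaR and entropic value-at-risk (EVaR). Godbout & Durand (2025) then showed that, under the CVaR level update, there may be no risk-dependent policy that is optimal at all levels. They asked whether the method can be fixed. These counterexamples concern particular recursions, and they leave open what another backup or another family of risk measures could achieve.

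Without augmentation, the answer is known. Entropic measures are essentially the only law-invariant, time-consistent risk measures (Kupper & Schachermayer, 2009; see also Beiglböck et al., 2026). They are also essentially the only continuous statistics that distributional dynamic programming optimizes (Marthe et al., 2023). Benyamine et al. (2026) prove a related rigidity result for epistemic uncertainty. Each of these results concerns a single criterion, whereas a risk-level method may change its criterion after every transition.

**Contributions.** We give the corresponding characterization for families of criteria.

1. Every exact Bellman equation for a family of objectives, with any index set, is an expected-utility equation in other coordinates (Theorems 1 and 2).
2. The exact families of risk measures that are ordered by a risk level form a short explicit list (Theorem 3). No other ordered family admits uniformly optimal policies, whatever rule updates the level.
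3. Only one risk-averse family on the list can be used to optimize CVaR. We give its recursion and its uniformly optimal policy (Theorem 4).

Our proofs borrow local utilities from Machina (1982) and the comparison of utilities from Pratt (1964). Theorem 1 is in the spirit of the multi-utility representations of Dekel et al. (2001) and Dubra et al. (2004). Shortfall measures are due to Föllmer & Schied (2002), and Weber (2006) connected them to mixtures and dynamic consistency. Most proofs are in Appendix B.

## 2 Static Objectives and Their Decompositions

A finite MDP has states $s$, actions $a$, transition probabilities $P(s'|s,a)$, real rewards $r(s,a,s')$, an initial state $s_0$ and a discount factor $\gamma\in(0,1]$. The return over $t$ steps is $Z=\sum_{k<t}\gamma^k r(S_k,A_k,S_{k+1})$.

A *law* is a finitely supported distribution on $\mathbb R$, and a *menu* is a finite nonempty set of laws. We write $\delta_x$ for a point mass, $\Delta(X)$ for the simplex of laws on a finite set $X$, and $z_\pm=\max(\pm z,0)$.

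**Policies.** Policies may be randomized and history-dependent. The deterministic ones produce a menu $M_t(s)$ of $t$-step return laws from $s$. The randomized ones produce its convex hull.

**Objectives.** An *objective* is a real function $F$ on laws that is nondecreasing for first-order stochastic dominance. We write $F(Z)$ for its value at the law of $Z$. A (monetary) *risk measure* is an objective $\rho$ with $\rho(0)=0$ and $\rho(Z+m)=\rho(Z)+m$. Every risk measure satisfies

$$\min Z\le\rho(Z)\le\max Z,\qquad |\rho(Z)-\rho(Z')|\le\max|Z-Z'|. \tag{1}$$

A *utility* is a nonconstant nondecreasing function $u:\mathbb R\to\mathbb R$.

We study a nonempty family $\mathcal F=(F_y)_{y\in Y}$ of objectives, where the set $Y$ of *levels* is arbitrary. Its closure $\overline{\mathcal F}$ and the word "dense" refer to pointwise convergence on laws.

**Assumption 1.** Every member of $\mathcal F$ is *regular*: on each simplex $\Delta(X)$, it is lower semicontinuous, and it is continuous at the point masses.

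This assumption is in force throughout. It holds for expected utilities and entropic measures. For $\alpha\in(0,1)$, it also holds for

$$\mathrm{VaR}_\alpha(Z)=\min\{z:\mathbb P(Z\le z)\ge\alpha\},\qquad \mathrm{CVaR}_\alpha(Z)=\max_m\Big\{m-\tfrac1\alpha\mathbb E(m-Z)_+\Big\}. \tag{2}$$

The maximum in (2) is attained at any $\alpha$-quantile (Rockafellar & Uryasev, 2002). The risk measures $\min$ and $\max$ are not regular.

### 2.1 Exact decompositions

The optimal value function of $\mathcal F$ is

$$V_t(s,y)=\sup\{F_y(\mu):\mu\in\operatorname{conv}M_t(s)\}.$$

**Definition 1 (Exact family).** The family $\mathcal F$ is *exact* if there is a map $\Psi$ such that, in every finite MDP and for all $t,s,y$,

$$V_{t+1}(s,y)=\max_a\ \Psi\Big(y,\ \gamma,\ \big(P(s'|s,a),\,r(s,a,s'),\,V_t(s',\cdot)\big)_{s'}\Big). \tag{3}$$

Nothing is required of $\Psi$. In particular, it may read the value of every successor at every level. The CVaR value iteration of Chow et al. (2015) is one candidate for $\Psi$.

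We also use a variant of the uniform optimality of Godbout & Durand (2025). It allows any level update and asks for optimality from every state.

**Definition 2 (Uniformly optimal policy).** A *risk-dependent policy* consists of an action rule $a_t(s,y)$ and a level update $y'_t(s,y,s')$, where $t$ counts the remaining steps. It is *uniformly optimal* if it attains $V_t(s,y)$ when started from any $(t,s,y)$.

## 3 From Bellman Equations to Expected Utilities

A backup cannot see an action that changes no optimal value. Exactness therefore requires that such an action remain useless when its state is embedded in a larger MDP.

**Definition 3 (Dominance).** A menu $B$ *dominates* a law $\mu$, written $\mu\preceq B$, if $F(\mu)\le\max_{\beta\in B}F(\beta)$ for all $F\in\mathcal F$. A utility $u$ is *visible* if $\mu\preceq B$ always implies $\mathbb E_\mu u\le\max_{\beta\in B}\mathbb E_\beta u$.

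A *context* is a map on laws of the form

$$C\mu=q\,\mathrm{law}(r+\gamma Z)+(1-q)\,\nu,\qquad Z\sim\mu,$$

where $q,\gamma\in(0,1]$, $r\in\mathbb R$ and $\nu$ is a law.

**Theorem 1 (Exact families are expected-utility families).** *The following are equivalent.*

- *(a) The family $\mathcal F$ is exact.*
- *(b) Dominance has two properties.* Mixing: *every law in $\operatorname{conv}B$ is dominated by $B$.* Substitution: *$\mu\preceq B$ implies $C\mu\preceq CB$ for every context $C$.*
- *(c) There is a set $U$ of utilities, closed under $u\mapsto u(r+\gamma\,\cdot)$ for $r\in\mathbb R$ and $\gamma\in(0,1]$, such that*

$$\mu\preceq B\iff \mathbb E_\mu u\le\max_{\beta\in B}\mathbb E_\beta u\ \text{ for all }u\in U. \tag{4}$$

*In that case $U$ may be taken to be the set of visible utilities. Moreover, $V_t(s,\cdot)$ and the primal value function $J_t(s,u)=\max_{\mu\in M_t(s)}\mathbb E_\mu u$, $u\in U$, determine each other through maps that do not depend on the MDP.*

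Asking only for policies gives no additional families of risk measures.

**Corollary 1 (Uniform optimality implies exactness).** *A family of risk measures that admits a uniformly optimal policy in every finite MDP is exact.*

The maximum over actions in (3) forces deterministic policies to be optimal. For continuous objectives, the reduction to expected utilities holds without it. The next result covers, for example, backups that optimize over mixed actions.

**Theorem 2 (Arbitrary monotone operators).** *Suppose that the members of $\mathcal F$ are continuous on each simplex. Suppose also that, in every finite MDP, $V_{t+1}(s,\cdot)$ is a fixed function of $\gamma$, the transitions and rewards at $s$, and $V_t$, and that this function is nondecreasing in $V_t$. Then $V_t(s,\cdot)$ and $J_t(s,\cdot)$ determine each other for some set $U$ of utilities closed under $u\mapsto u(r+\gamma\,\cdot)$.*

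For risk measures, exactness also constrains the members of the family. Given a utility $u$ and $c\in(\inf u,\sup u)$, define the *shortfall measure* and its normalization by

$$\sigma_{u,c}(Z)=\sup\{m:\mathbb E\,u(Z-m)>c\},\qquad \bar\sigma_{u,c}=\sigma_{u,c}-\sigma_{u,c}(0).$$

**Proposition 1 (Shortfall measures are unavoidable).** *Let $\mathcal F$ be an exact family of risk measures. Then $\bar\sigma_{u,c}\in\overline{\mathcal F}$ for every visible $u$ and every $c\in(\inf u,\sup u)$.*

**Remark 1.** For risk measures, it is enough to require (3) for $\gamma<1$. Substitution for $\gamma=1$ then follows from (1) by letting $\gamma\uparrow1$.

## 4 Characterizing the Exact Risk-Level Families

A risk level ranks criteria from more to less cautious. Accordingly, we call a family of risk measures *ordered* if any two members satisfy $\rho\le\rho'$ or $\rho'\le\rho$. We assume no continuity or smoothness in the level.

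**Definition 4 (Branches).** For $y\in(0,\infty)$ and $p\in[1,\infty)$, let $\Lambda^p_y(Z)$ be the unique $m$ such that

$$\mathbb E\big[(y+m-Z)_+^p\big]=y^p,$$

and let $\Lambda^\infty_y(Z)=-y\log\mathbb E\,e^{-Z/y}$. For every $p\in[1,\infty]$, set $\Lambda^p_0=\min$ and $\Lambda^p_\infty=\mathbb E$. A *branch* is one of the following sets:

- the *partial-moment branch* $\{\Lambda^p_y:0<y\le\infty\}$ of order $p\in[1,\infty)$;
- an *entropic branch* $\{\Lambda^\infty_y:0<y\le\infty,\ y\ge y_0\}$, where $y_0\in[0,\infty]$.

The *mirror image* of a branch replaces each member $\rho$ by $Z\mapsto-\rho(-Z)$.

For each $p$, the measure $\Lambda^p_y$ increases continuously from the worst case to the mean as $y$ goes from $0$ to $\infty$. The choice $y_0=\infty$ gives the trivial branch $\{\mathbb E\}$.

**Theorem 3 (Classification).** *An ordered family of risk measures is exact if and only if it is a dense subset of one of the following:*

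1. *the family $\{\mathrm{VaR}_\alpha:0<\alpha<1\}$;*
2. *the union of a branch and the mirror image of a possibly different branch.*

*In particular, an ordered family that is risk-averse, meaning that $\rho\le\mathbb E$ for all members, is exact if and only if it is a dense subset of a single branch.*

The proof is a dimension count. By Proposition 1, a visible utility brings two parameters into the family: the threshold $c$, and the scale introduced by discounting. An ordered family has room for only one. The utility must therefore have a continuous group of affine symmetries, which leaves steps, linear functions, exponentials and powers.

The CVaR and EVaR families are ordered and absent from the list. No change of backup makes them exact. By Corollary 1, no change of level update gives them uniformly optimal policies.

**Remark 2.** No such list exists with two parameters. For any left-continuous utility $u$, the family $\{\bar\sigma_{u(\gamma\cdot),c}\}$ indexed by $(\gamma,c)$ is exact, by Theorem 1 and Lemma 2 in the appendix.

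## 5 From the Classification to the Repair of the CVaR Decomposition

An objective outside an exact family may still be optimized from that family's value function. Such objectives have a simple description.

**Proposition 2 (What an exact family can optimize).** *Let $\mathcal F$ be an exact family of risk measures and let $\rho$ be a regular risk measure. Then $\max_{M_t(s)}\rho$ is a fixed function of $V_t(s,\cdot)$ across all MDPs if and only if $\rho=\sup_i(\rho_i-k_i)$ for some $\rho_i\in\overline{\mathcal F}$ and constants $k_i$.*

Penalties that are linear in $y$ give CVaR from the branch of order one. They give the higher-moment measures of Krokhmal (2007) from the other partial-moment branches, and EVaR from the full entropic branch.

We now write out the Bellman equation of a partial-moment branch, including its endpoint $y=0$. It is convenient to work with

$$W_t(s,y)=V_t(s,y)+y=\max\big\{m:\ \mathbb E_\mu(m-Z)_+^p\le y^p\text{ for some }\mu\in M_t(s)\big\}. \tag{5}$$

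**Theorem 4 (The repair and its uniqueness).**

1. *For $p\in[1,\infty)$ and $y\in[0,\infty)$, we have $W_0(s,y)=y$ and*

$$W_{t+1}(s,y)=\max_a\ \max_{\xi}\ \min_{s':P(s'|s,a)>0}\Big[r(s,a,s')+\gamma\,W_t\big(s',\,y\,\xi(s')/\gamma\big)\Big], \tag{6}$$

*where $\xi\ge0$ ranges over $\sum_{s'}P(s'|s,a)\,\xi(s')^p\le1$. Playing a maximizing $a$ and updating the level to $y\,\xi(s')/\gamma$ with a maximizing $\xi$ is uniformly optimal.*

2. *Let $p=1$. For every $\alpha\in(0,1]$, the optimal $\mathrm{CVaR}_\alpha$ over horizon $T$ is*

$$\max_{y\ge0}\ \{W_T(s_0,y)-y/\alpha\}.$$

*The policy of part 1, started at a maximizer $y_\alpha$, attains it.*

3. *Let $\mathcal F$ be an exact family of risk measures whose value function determines the optimal $\mathrm{CVaR}_\alpha$ for one $\alpha\in(0,1)$. Then $\overline{\mathcal F}$ contains the branch of order one. If $\mathcal F$ is ordered and risk-averse, it is a dense subset of that branch.*

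For $p=1$, the recursion keeps the multiplicative level update of CVaR value iteration, but the agent now chooses the multipliers. The relevant levels are also bounded. If returns spread over an interval of length at most $D$, then $\Lambda^1_y=\mathbb E$ for $y\ge D$, so only $y/D\in[0,1]$ needs to be stored.

Parts 1 and 2 are elementary. Carrying a loss budget as a state variable is a known device (Bouchard et al., 2009), and for $p=1$ the function $W_t(s,\cdot)$ is the inverse of the value function of Bäuerle & Ott (2011). We claim no computational gain over their method. The new content is part 3, which says that there is no other repair.

### The counterexample of Hau et al. (2023) revisited

From $s_0$, the process moves to $s_1$ or $s_2$ with equal probability, and $\gamma=1$. State $s_2$ pays $200$. There are three actions in $s_1$:

- $a_1$ pays $600$ with probability $3/4$ and $-600$ otherwise;
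- $a_2$ pays $0$;
- $a_3$ pays $-100$ or $400$ with equal probability.

Godbout & Durand (2025) show that the CVaR levels $0.25$, $0.5$ and $0.75$ all reach $s_1$ with running level $0.5$, although they require three different actions. Recursion (6) keeps them apart.

| $\alpha$ | $y_\alpha$ | Level at $s_1$ | $W$-values of $a_1,a_2,a_3$ | Action | Optimal CVaR |
|---|---|---|---|---|---|
| 0.25 | 0 | 0 | $-600,\ 0,\ -100$ | $a_2$ | $0$ |
| 0.5 | 75 | 150 | $0,\ 150,\ 200$ | $a_3$ | $50$ |
| 0.75 | 350 | 300 | $600,\ 300,\ 450$ | $a_1$ | $400/3$ |

## 6 Conclusion

Exact dynamic programming for regular static objectives always reduces to dynamic programming for expected utilities. When the extra state variable is an ordered risk level, the utility must be a step, a linear function, an exponential or a one-sided power. This accounts for the success of VaR and entropic risk and for the failure of CVaR and EVaR. It also shows that the only risk-averse level recursion that optimizes CVaR is the primal one, written in inverse coordinates.

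**Future Directions.** Three cases lie outside our results.

1. *Which ordered families are exact for one fixed discount factor?* Theorem 3 uses all discount factors.
2. *Which ordered families arise under Theorem 2?* The reduction to expected utilities holds there, but Proposition 1 uses the maximum over pure actions.
3. *What happens without regularity?* Criteria that react to events of arbitrarily small probability call for utilities with infinite values.

## A Notation

| Symbol | Description |
|---|---|
| $\mu,\nu,\beta,\lambda$ | Laws |
| $A,\ B,\ M_t(s)$ | Menus |
| $\mathcal F,\ \overline{\mathcal F}$ | Family of objectives and its pointwise closure |
| $\mu\preceq B$ | Dominance |
| $C$ | Context |
| $U$ | Set of utilities |
| $\sigma_{u,c},\ \bar\sigma_{u,c}$ | Shortfall measure and its normalization |
| $\Lambda^p_y$ | Member of a branch, of order $p$ and level $y$ |

## B Omitted Proofs

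### B.1 Results of Section 3

We first isolate the separation argument that produces utilities.

**Lemma 1 (Separation).** *Let $\preceq$ be a relation between laws and menus that satisfies Substitution, with $\delta_x\preceq\{\delta_{x'}\}$ whenever $x\le x'$. Let $L$ be a convex set of laws and let $x_0,m\in\mathbb R$. Suppose that:*

- *(i) if $B\subset L$ and $\lambda\preceq B$, then $\lambda\in L$;*
- *(ii) for every $x$, there is $\eta_x\in(0,1)$ with $(1-\eta_x)\delta_{x_0}+\eta_x\delta_x\in L$;*
- *(iii) $L\subset\{F\le m\}$ for a regular objective $F$.*

*Then for every $\mu$ with $F(\mu)>m$, there is a utility $u$, visible for $\preceq$, such that $u(x_0)=-1$, $\mathbb E_\mu u>0$, and $\mathbb E_\beta u\le0$ for all $\beta\in L$.*

*Proof outline.* On a finite support, we take the normal to $L$ at a smooth boundary point. A context with small weight $q$ moves any menu next to that point, where $L$ is nearly a half-space. This makes the normal visible. We then pass to the limit over supports.

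*Proof.* **Step 1: finite support.** Let $X\ni x_0$ be finite and let $\lambda\in\Delta(X)$ satisfy $F(\lambda)>m$. We work in the affine hull of $\Delta(X)$.

By (ii) and convexity, $K=L\cap\Delta(X)$ contains a neighborhood of $\delta_{x_0}$ in $\Delta(X)$. It therefore has an interior point $\omega$. Let

$$g(\beta)=\inf\{t>0:\omega+(\beta-\omega)/t\in K\}$$

be its gauge, a Lipschitz convex function. We have $\{g<1\}\subset K\subset\{g\le1\}=\overline K$. Lower semicontinuity gives $\overline K\subset\{F\le m\}$, so $g(\lambda)>1$.

A finite convex function is differentiable on a dense set (Rockafellar, 1970, Thm. 25.5). Choose a point of differentiability $\lambda'$ in the interior of $\Delta(X)$, with gradient $\ell$. Then $\ell(\beta-\omega)\le g(\beta)$ for all $\beta$, with equality at $\lambda'$. The gradients of $g$ are bounded, so taking $\lambda'$ close to $\lambda$ ensures $g(\lambda')>1$ and $\ell(\lambda-\omega)>1$.

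Define $u(x)=\ell(\delta_x-\omega)-1$ on $X$. Then $\mathbb E u\le0$ on $K$, $\mathbb E_\lambda u>0$, and $\mathbb E_\omega u=-1$.

The point $\nu=\omega+(\lambda'-\omega)/g(\lambda')$ is interior to $\Delta(X)$ and has $\mathbb E_\nu u=0$. By homogeneity, $g$ has gradient $\ell$ at $\nu$, so

$$g(\beta)=1+\mathbb E_\beta u+o(\|\beta-\nu\|).$$

We claim that $u$ is visible on $\Delta(X)$. Suppose instead that $\mu'\preceq B$ in $\Delta(X)$ and $\mathbb E_{\mu'}u>k>\max_B\mathbb E u$. For small $q>0$, the point $\nu_q=\nu+\frac{qk}{1-q}(\omega-\nu)$ is a law, and

$$g\big(q\beta+(1-q)\nu_q\big)=1+q(\mathbb E_\beta u-k)+o(q).$$

For small $q$, the menu $qB+(1-q)\nu_q$ thus lies in $L$, while $q\mu'+(1-q)\nu_q$ does not. This contradicts Substitution and (i), which proves the claim. In particular, $u$ is nondecreasing on $X$.

For small $\varepsilon$ we have $(1-\varepsilon)\delta_{x_0}+\varepsilon\lambda\in K$, so $u(x_0)<0$. Rescale $u$ so that $u(x_0)=-1$.

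**Step 2: all supports.** Set $\lambda_{-1}=\mu$ and, for $k\ge0$,

$$\lambda_k=(1-\varepsilon_k)\lambda_{k-1}+\varepsilon_k\delta_{x_0-k}.$$

By lower semicontinuity, we can choose $0<\varepsilon_k\le2^{-k-2}$ so that $F(\lambda_k)>m$. Then $\lambda_N$ is a mixture of $\mu$ and the laws $\delta_{x_0-k}$ for $0\le k\le N$, in which $\delta_{x_0-k}$ has weight at least $\varepsilon_k/2$.

For each $N\ge0$ and each finite $X\supset\operatorname{supp}\lambda_N$, Step 1 applied to $\lambda_N$ gives a function $u_{N,X}$. By (ii),

$$u_{N,X}(x)\le1/\eta_x\qquad(x\in X).$$

Since $\mathbb E_{\lambda_N}u_{N,X}>0$ and $u_{N,X}(x_0-k)\le-1$, we also have

$$\tfrac12\varepsilon_k\,|u_{N,X}(x_0-k)|\le\mathbb E_\mu u_{N,X}\qquad(0\le k\le N).$$

With monotonicity, these bounds show that for each real $x$, the values $u_{N,X}(x)$ are eventually defined and bounded as $(N,X)$ increases. Let $u$ be their pointwise limit along an ultrafilter containing the tails of this directed set.

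Each required inequality is weak and involves finitely many points, so it passes to the limit. This includes $\mathbb E_\mu u\ge\varepsilon_0/2$, which is the case $k=0$ above. ∎

**Theorem 1.**

*Proof outline.* MDPs of horizon one and two give (b). Lemma 1 turns (b) into (c). The linear recursion for expected utilities gives (a).

*Proof.* **(a) ⇒ (b).** Any menu $B$ can be offered at a state. The action for $\beta\in B$ leads, with probability $\beta(z)$ and reward $z$, to an absorbing state labeled $z$ that pays nothing afterwards.

If $\beta$ is the only action, (3) with $t=0$ shows that $\Psi$ takes the value $F_y(\beta)$ on the data of that action. With the full menu, (3) then reads $\sup_{\operatorname{conv}B}F_y=\max_BF_y$. This is Mixing.

Now let $\mu\preceq B$, and let $C$ have parameters $q,r,\gamma,\nu$. Give $s_0$ a single action. With probability $q$ it pays $r$ and leads to $s_1$. With probability $(1-q)\nu(z)$ it pays $z$ and leads to the absorbing state $z$.

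Compare the two MDPs, on a common state space, in which $s_1$ offers $B$ and $B\cup\{\mu\}$. They have the same $V_1$ and the same data at $s_0$. By (3), they have the same $V_2(s_0,\cdot)$. Hence $C\mu\preceq CB$.

**(b) ⇒ (c).** Let $U$ be the set of visible utilities. Substitution with $q=1$ shows that $U$ is closed under $u\mapsto u(r+\gamma\,\cdot)$. The forward implication in (4) holds by definition.

Conversely, suppose $F(\mu)>m>\max_BF$ for some $F\in\mathcal F$. Let $L=\{F\le m\}$, and let $x_0$ lie below all atoms of $B$. The set $L$ is convex by Mixing and satisfies (i) and (iii). It satisfies (ii) because $F(\delta_{x_0})<m$ and $F$ is continuous at point masses. Lemma 1 gives $u\in U$ with $\mathbb E_\mu u>0\ge\max_B\mathbb E u$.

**(c) ⇒ (a).** Mixing follows from (4), so $V_t(s,y)=\max_{M_t(s)}F_y$. Two menus have the same maximum for every $F\in\mathcal F$ exactly when each dominates all elements of the other. By (4), this happens exactly when they have the same maximum of $\mathbb Eu$ for every $u\in U$. This proves the last assertion of the theorem.

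Let $M_{t+1}(s,a)$ be the menu of deterministic policies that start with $a$. Continuations can be chosen separately at each successor, so

$$\max_{M_{t+1}(s,a)}\mathbb Eu=\sum_{s'}P(s'|s,a)\,J_t\big(s',\,u(r(s,a,s')+\gamma\,\cdot)\big).$$

The arguments of $\Psi$ in (3) therefore determine the left side for all $u\in U$. Hence they determine $\max_{M_{t+1}(s,a)}F_y$. Define $\Psi$ to be this value. ∎

**Corollary 1.**

*Proof outline.* A slightly worsened dominated action is never played at any level.

*Proof.* At horizon one, a pure action attains the optimum, which gives Mixing.

Let $\mu\preceq B$, and let $\mu_\varepsilon$ be $\mu$ shifted down by $\varepsilon>0$. In the two-step MDP above, offer $B\cup\{\mu_\varepsilon\}$ at $s_1$. The action $\mu_\varepsilon$ is strictly suboptimal there at every level, so a uniformly optimal policy never plays it. That policy is also optimal from $s_0$ at every level. Hence $C\mu_\varepsilon\preceq CB$.

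Letting $\varepsilon\downarrow0$ and using (1) gives Substitution. Now apply Theorem 1. ∎

**Theorem 2.**

*Proof outline.* We define dominance using convex hulls. Monotonicity of the operator makes dominated sets convex, so Lemma 1 still applies.

*Proof.* In this proof, write $v_B(y)=\max_{\operatorname{conv}B}F_y$, and let $\mu\preceq B$ mean $v_{\{\mu\}}\le v_B$. Comparing the menus $\{\mu\}$ and $B$ at $s_1$ in the two-step MDP gives Substitution.

Next, consider a root with one zero-reward action for each $\lambda\in A$, leading to its own state, and take $\gamma=1$. Compare the MDP in which that state offers $\{\lambda\}$ with the one in which it offers $B$. Monotonicity gives the forward implication in

$$\lambda\preceq B\ \text{ for all }\lambda\in A\iff v_A\le v_B, \tag{7}$$

and the reverse implication is immediate. Consequently, each set $\{\lambda:\lambda\preceq B\}$ is convex and satisfies (i).

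Suppose $F(\mu)>m>\max_{\operatorname{conv}B}F$ for some $F\in\mathcal F$, and take $x_0$ below all atoms of $B$. Put $B_0=B\cup\{\delta_{x_0}\}$. Since $F$ is nondecreasing, $F<m$ on $\operatorname{conv}B_0$. By uniform continuity on simplices, we can successively choose $\eta_k\in(0,1)$ so that $F<m$ on the convex hull of

$$B_k=B_{k-1}\cup\{(1-\eta_k)\delta_{x_0}+\eta_k\delta_{x_0+k}\}.$$

The increasing union $L=\bigcup_k\{\lambda:\lambda\preceq B_k\}$ is convex, contains $B$, and satisfies (i)–(iii). Lemma 1 now proves (4) for the visible utilities, which are closed under the required maps by Substitution.

By (4) and (7), $v_A\le v_B$ if and only if $\max_A\mathbb Eu\le\max_B\mathbb Eu$ for all visible $u$. ∎

**Proposition 1.**

*Proof outline.* Visibility separates one law from a menu. Mixing lets a single member of $\mathcal F$ separate many laws at once, which forces that member to imitate the shortfall measure.

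*Proof.* Fix $\varepsilon>0$ and laws $\mu_1,\dots,\mu_n$ with $\mu_1=\delta_0$. Put $m_i=\sigma_{u,c}(\mu_i)$, and let $\mu_i^\pm$ be $\mu_i$ shifted by $-m_i\pm\varepsilon$. Then

$$\mathbb E_{\mu_i^+}u>c\ge\mathbb E_{\mu_i^-}u.$$

Choose $x$ with $u(x)<c$. For $t\in(0,1)$, define the laws $\lambda_t$ and $\beta_{i,t}$ by

$$\lambda_t=\frac tn\sum_j\mu_j^++(1-t)\delta_x=\frac tn\,\mu_i^++\Big(1-\frac tn\Big)\beta_{i,t}.$$

The quantity $\mathbb E_{\lambda_t}u$ increases strictly with $t$ and equals $c$ at some $t_0\in(0,1)$. At $t_0$, every $\mathbb E_{\beta_{i,t}}u$ is strictly less than $c$. Fix $t>t_0$ close enough to $t_0$ that this remains true.

Let $B=\{\mu_i^-,\beta_{i,t}:i\le n\}$. We have $\mathbb E_{\lambda_t}u>c\ge\max_B\mathbb Eu$. Since $u$ is visible, some $\rho\in\mathcal F$ satisfies $\rho(\lambda_t)>m$, where $m=\max_B\rho$. Mixing then forces $\rho(\mu_i^+)>m$ for every $i$.

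We also have $\rho(\mu_i^-)\le m$, so $|\rho(\mu_i)-m_i-m|\le\varepsilon$ for every $i$. Subtracting the case $i=1$ gives $|\rho(\mu_i)-\bar\sigma_{u,c}(\mu_i)|\le2\varepsilon$. ∎

### B.2 Results of Section 4

**Lemma 2 (Shortfall dominance).** *Let $U$ be a set of left-continuous utilities that is closed under shifts of the argument. The family of all $\bar\sigma_{u,c}$ with $u\in U$ has the dominance relation (4).*

*Proof.* By left-continuity, $\sigma_{u,c}(Z)>m$ if and only if $\mathbb Eu(Z-m)>c$. Thus dominance fails exactly when

$$\mathbb E_\mu u(Z-m)>c\ge\max_{\beta\in B}\mathbb E_\beta u(Z-m)$$

for some $u$, $m$ and $c\in(\inf u,\sup u)$. Any number strictly between two expectations of $u$ lies in that interval. ∎

Call a utility $\varphi$ *centered* if it is continuous, takes a negative value, and satisfies $\varphi(z)>0$ exactly when $z>0$. Write $\sigma_\varphi=\sigma_{\varphi,0}$. This measure is normalized, and $\sigma_\varphi(Z)>m$ if and only if $\mathbb E\varphi(Z-m)>0$.

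**Lemma 3 (Comparison).** *Let $\varphi$ and $\psi$ be centered. If $\sigma_\varphi\le\sigma_\psi$, then $\varphi\le\kappa\psi$ for some $\kappa>0$. If $\sigma_\varphi=\sigma_\psi$, then $\varphi=\kappa\psi$ for some $\kappa>0$.*

*Proof.* Under the first hypothesis, $\mathbb E\varphi>0$ implies $\mathbb E\psi>0$. Applying this to laws on two points $w<0<z$ gives

$$\frac{\varphi(z)}{\psi(z)}\,|\psi(w)|\le|\varphi(w)|.$$

Hence $\kappa=\sup_{z>0}\varphi(z)/\psi(z)$ is finite, and $\varphi\le\kappa\psi$ on both half-lines. If also $\psi\le\kappa'\varphi$, evaluating at a positive and at a negative value of $\varphi$ gives $\kappa\kappa'=1$. Therefore $\varphi=\kappa\psi$. ∎

**Properties of the branches.** Put $\varphi^p(z)=\big(1-(1-z)_+^p\big)/p$ for finite $p$, and $\varphi^\infty(z)=1-e^{-z}$. Then $\Lambda^p_y$ is the shortfall measure of the centered utility $y\,\varphi^p(\cdot/y)$.

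Each $\varphi^p$ is concave with slope one at zero, so $y\,\varphi^p(z/y)$ increases to $z$ as $y\uparrow\infty$. Hence $\Lambda^p_y$ increases to $\mathbb E$. Each $\varphi^p$ is bounded above and unbounded below, so $\Lambda^p_y$ decreases to $\min$ as $y\downarrow0$. Continuity in $y$ follows from $\Lambda^p_y(Z)=y\Lambda^p_1(Z/y)$ and (1).

**Theorem 3.**

*Proof outline.* A visible utility with a jump forces the VaR family. A continuous one gives uncountably many paths in the ordered set $\overline{\mathcal F}$. Their intersections are symmetries of the utility, which determine its form. We then remove the forms that violate the order and identify the members of $\mathcal F$.

*Proof.* **Sufficiency.** Each listed family consists of the normalized shortfall measures of a set of left-continuous utilities:

- $\mathbf 1\{z>0\}$ for VaR;
- $z$ for the mean;
- $-z_-^p$ for a partial-moment branch, and $z_+^p$ for its mirror image;
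- $-e^{-z/y}$ with $y\ge y_0$ for an entropic branch, and $e^{z/y}$ with $y\ge y_0$ for its mirror image.

After adding shifts and positive multiples, this set is closed under $u\mapsto u(r+\gamma\,\cdot)$. A dense subfamily has the same dominance relation as the full family. Lemma 2 and Theorem 1 give exactness.

**Necessity.** Let $\mathcal F$ be ordered and exact, and let $U$ be its set of visible utilities. By (4), $U$ is nonempty. It is closed under $u\mapsto u(r+\gamma\,\cdot)$, under positive affine changes of the values, and under pointwise limits that are utilities. By Proposition 1,

$$\Sigma:=\{\bar\sigma_{u,c}:u\in U,\ \inf u<c<\sup u\}\subset\overline{\mathcal F}.$$

The closure $\overline{\mathcal F}$ is ordered, because incomparability is witnessed by strict inequalities at two laws. It also has the following property.

> **(P)** If $\rho\in\overline{\mathcal F}$ lies between two points of a pointwise continuous path in $\overline{\mathcal F}$, then $\rho$ lies on the path.

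Indeed, the parameters at which the path is at most $\rho$, and those at which it is at least $\rho$, form two nonempty closed sets covering an interval. They must intersect.

**Case 1: some $u\in U$ jumps at a point $x$.** Letting $\gamma\downarrow0$ in $u(x+\gamma z)$ shows that a step function is visible. Its shortfall measures are the $\mathrm{VaR}_\alpha$ with $\alpha\in(0,1)$, so all of these belong to $\overline{\mathcal F}$.

Fix $\rho\in\mathcal F$. By comparability, there is $\alpha\in[0,1]$ such that $\mathrm{VaR}_a\le\rho$ for $a<\alpha$ and $\rho\le\mathrm{VaR}_a$ for $a>\alpha$. The values $\alpha=0$ and $\alpha=1$ would give $\rho=\min$ and $\rho=\max$, which are not regular. So $\alpha\in(0,1)$, and left-continuity of VaR in the level gives $\mathrm{VaR}_\alpha\le\rho$.

For the reverse inequality, let $\mu$ have lowest atom $w$. Set $\mu_\varepsilon=(1-\varepsilon)\mu+\varepsilon\delta_w$ and $a=\alpha+\varepsilon(1-\alpha)$. Then

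$$\rho(\mu_\varepsilon)\le\mathrm{VaR}_a(\mu_\varepsilon)\le\mathrm{VaR}_\alpha(\mu).$$

Lower semicontinuity gives $\rho(\mu)\le\mathrm{VaR}_\alpha(\mu)$. Thus $\mathcal F$ is a dense subset of the VaR family.

**Case 2: every $u\in U$ is continuous.**

*Step 1: each $u\in U$ has uncountably many symmetries.* Let $G$ be the group of increasing affine maps $h$ such that $u\circ h=\kappa u+b$ for some $\kappa>0$ and $b\in\mathbb R$.

Call $x$ *active* if $\inf u<u(x)<u(z)$ for all $z>x$. Each $c\in(\inf u,\sup u)$ is the value of $u$ at exactly one active point, so there are uncountably many active points. For active $x$ and $\gamma\in(0,1]$, the utility

$$\varphi_{x,\gamma}(z)=u(x+\gamma z)-u(x)$$

is centered and visible. Let $\Gamma_x(\gamma)\in\Sigma$ be its shortfall measure. Since $\Gamma_x(\gamma)(Z)=\Gamma_x(1)(\gamma Z)/\gamma$, the path $\Gamma_x$ is continuous by (1).

If some $\Gamma_x$ is constant, Lemma 3 shows that $G$ contains every map $z\mapsto x+\gamma(z-x)$, and we are done.

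Otherwise, for each active $x$ there are a law $\mu$, a rational $\tau$, and parameters $\gamma,\gamma'$ such that

$$\Gamma_x(\gamma)(\mu)<\tau<\Gamma_x(\gamma')(\mu). \tag{8}$$

We may take $\mu$ to have rational atoms and probabilities. To do so, lower its atoms slightly and move a little mass to the lowest one. The first inequality survives by monotonicity, and the second by continuity of $\mathbb E\varphi_{x,\gamma'}(Z-\tau)$.

Uncountably many active points therefore share the same pair $(\mu,\tau)$. Fix one of them, $x_0$, and let $x$ be another. Equation (8) marks a lower and an upper point on each of the two paths. Since $\overline{\mathcal F}$ is ordered, both lower points lie below both upper points. By (P), the larger of the lower points lies on both paths.

Lemma 3 then gives $\varphi_{x,\gamma}=\kappa\varphi_{x_0,\gamma_0}$ for some $\gamma,\gamma_0,\kappa$. So the map $z\mapsto x+(\gamma/\gamma_0)(z-x_0)$ belongs to $G$, and it sends $x_0$ to $x$. Hence $G$ is uncountable.

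*Step 2: the form of $u$.* The group $G$ is closed in the Lie group of increasing affine maps, because $u$ is continuous and nonconstant and $\operatorname{span}\{1,u\}$ is closed under pointwise limits. By Cartan's closed-subgroup theorem, $G$ is an embedded Lie subgroup. Being uncountable, it is not discrete, so it contains a one-parameter subgroup. That subgroup consists either of all translations or of all dilations about one point.

In the first case, $\operatorname{span}\{1,u\}$ is translation invariant. It then contains the mollifications of $u$, so $u$ is smooth and $u'\in\operatorname{span}\{1,u\}$. Thus $u$ is linear or exponential, up to an additive constant.

In the second case, shift so that the center is $0$ and $u(0)=0$. Then $u(tz)=\kappa(t)u(z)$ for $t>0$, with $\kappa$ continuous and multiplicative. Hence $\kappa(t)=t^p$, and continuity of $u$ at zero forces $p>0$. Therefore

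$$u(z)=k_+z_+^p-k_-z_-^p,\qquad k_\pm\ge0. \tag{9}$$

*Step 3: removing forms that violate the order.* Each form in Step 2 has a positive derivative at some point $x$. Letting $\gamma\downarrow0$ in $(u(x+\gamma z)-u(x))/\gamma$ shows that the identity is visible. Thus $\mathbb E\in\Sigma$.

For active $x$, compare $\Gamma_x(1)$ with $\mathbb E$ using Lemma 3. It follows that the graph of $u$ lies on one side of a line of positive slope. In (9), this excludes $p<1$, because then $u(z)=o(|z|)$. It also excludes $p>1$ with $k_+k_->0$, because then $u$ crosses every line.

Suppose $p=1$ and $k_+k_->0$. The utilities $\varphi_{1,1}/k_+$ and $\varphi_{-1,1}/k_-$ both equal $z$ on $[-1,1]$. The constant in Lemma 3 must then be one, so their difference cannot change sign. That difference equals $1-k_-/k_+$ at $z=-2$ and $1-k_+/k_-$ at $z=2$. Hence $k_+=k_-$.

Up to shifts and positive affine changes of the values, every $u\in U$ is therefore one of

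$$z,\qquad -e^{-z/y},\qquad -z_-^p,\qquad e^{z/y},\qquad z_+^p\qquad(y>0,\ p\ge1).$$

*Step 4: identifying $\Sigma$.* The utility $-z_-^p$ contributes $\Lambda^p_y$ for all $y\in(0,\infty)$. The utility $-e^{-z/y}$ contributes $\Lambda^\infty_y$. The set of $y$ for which the latter is visible is closed in $(0,\infty)$ and upward closed, so together with $\mathbb E$ these measures form an entropic branch.

Two different orders cannot both occur. Suppose $\Lambda^p_y\le\Lambda^{p'}_{y'}$ are in $\Sigma$, with $y$ and $y'$ finite. The path $(\Lambda^p_w)_{y\le w\le\infty}$ lies in $\Sigma$ and ends at $\mathbb E\ge\Lambda^{p'}_{y'}$. By (P), $\Lambda^{p'}_{y'}=\Lambda^p_w$ for some $w$. By Lemma 3, their centered utilities are proportional. Hence $w<\infty$, and comparing growth at $-\infty$ gives $p=p'$.

The same reasoning applies to $e^{z/y}$ and $z_+^p$. So $\Sigma$ is the union of a branch and the mirror image of a branch.

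*Step 5: identifying $\mathcal F$.* By Theorem 1 and Lemma 2, $\mathcal F$ and $\Sigma$ have the same dominance relation. For a law $\mu$, put

$$m_-=\inf_{\sigma\in\Sigma}\sigma(\mu),\qquad m_+=\sup_{\sigma\in\Sigma}\sigma(\mu).$$

Then $\delta_{m_-}\preceq\{\mu\}$ and $\mu\preceq\{\delta_{m_+}\}$. Hence every $\rho\in\mathcal F$ satisfies $\inf\Sigma\le\rho\le\sup\Sigma$.

The set $\Sigma$, with these two endpoints added, is a continuous path in $\overline{\mathcal F}$. By (P), it contains $\rho$. An endpoint outside $\Sigma$ is $\min$ or $\max$, and neither is regular. Thus $\mathcal F\subset\Sigma\subset\overline{\mathcal F}$, as required.

Finally, each $\mathrm{VaR}_\alpha$, and each member of a mirror image other than $\mathbb E$, exceeds the mean on some law. This gives the statement about risk-averse families. ∎

### B.3 Results of Section 5

**Proposition 2.**

*Proof outline.* Lemma 1 writes $\rho$ as a supremum of shortfall measures, and Proposition 1 places their normalizations in $\overline{\mathcal F}$.

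*Proof.* The maximum of $\rho$ over a menu is determined by the maxima of the members of $\mathcal F$ if and only if

$$\mu\preceq B\implies\rho(\mu)\le\max_B\rho. \tag{10}$$

Necessity follows by comparing $B$ with $B\cup\{\mu\}$. Sufficiency holds because menus with equal values dominate each other's elements.

Property (10) is preserved by pointwise limits, additive constants and suprema. This proves the "if" direction.

Conversely, assume (10). The set $L=\{\rho\le0\}$ is convex by Mixing and satisfies the hypotheses of Lemma 1 with $F=\rho$, $m=0$ and $x_0=-1$. Given $Z$ and $\varepsilon>0$, apply the lemma to the law of $Z-\rho(Z)+\varepsilon$. The resulting visible utility satisfies $\sigma_{u,0}(Z)\ge\rho(Z)-\varepsilon$.

It also satisfies $\sigma_{u,0}\le\rho$ everywhere, because the law of $Z'-\rho(Z')$ lies in $L$ for every $Z'$. So $\rho$ is a supremum of such measures. By Proposition 1, each of them is a member of $\overline{\mathcal F}$ plus a constant. ∎

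**Theorem 4.**

*Proof outline.* Part 1 splits the loss budget among successors. Part 2 changes variables in (2). Part 3 shows that knowing the optimal CVaR makes $-z_-$ visible.

*Proof.* **Part 1.** We use (5) and induct on $t$, the case $t=0$ being immediate. Write $r_{s'}=r(s,a,s')$.

Take any $a$ and $\xi$, and let $m$ be the minimum in (6). From each successor, follow a policy that is optimal at level $y\,\xi(s')/\gamma$, and call its return $Z_{s'}$. Since $(m-r_{s'})/\gamma\le W_t(s',y\,\xi(s')/\gamma)$,

$$\mathbb E(m-r_{s'}-\gamma Z_{s'})_+^p\le y^p\,\xi(s')^p.$$

Averaging over $s'$ gives $\mathbb E(m-Z)_+^p\le y^p$. So this policy achieves at least $m$.

Conversely, take a deterministic policy attaining $m=W_{t+1}(s,y)$, with first action $a$ and continuation returns $Z_{s'}$. Put

$$y_{s'}=\Big(\mathbb E\big((m-r_{s'})/\gamma-Z_{s'}\big)_+^p\Big)^{1/p}.$$

Then $r_{s'}+\gamma W_t(s',y_{s'})\ge m$ and $\gamma^p\sum_{s'}P(s'|s,a)\,y_{s'}^p\le y^p$. If $y>0$, take $\xi(s')=\gamma y_{s'}/y$. If $y=0$, then $y_{s'}=0$ at every reachable successor, and any feasible $\xi$ will do.

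This proves (6) with the maxima attained. The first half of the argument then shows that the stated policy is optimal from every $(t,s,y)$.

**Part 2.** For each $y\ge0$, the number $m=\Lambda^1_y(Z)+y$ satisfies $\mathbb E(m-Z)_+\le y$. For each $m$, the level $y=\mathbb E(m-Z)_+$ satisfies $\Lambda^1_y(Z)+y\ge m$. Hence (2) gives

$$\mathrm{CVaR}_\alpha(Z)=\max_{y\ge0}\big\{\Lambda^1_y(Z)+y-y/\alpha\big\}.$$

By (2), CVaR is convex in the law, so deterministic policies suffice. Maximizing over the finite menu $M_T(s_0)$ gives the stated formula. The policy of part 1 started at $y_\alpha$ has $\Lambda^1_{y_\alpha}(Z)+y_\alpha=W_T(s_0,y_\alpha)$, so it attains this value.

**Part 3.** By hypothesis, $\mathrm{CVaR}_\alpha$ satisfies (10). Let $q=\min(\alpha,1-\alpha)$. For every law $\beta$, zero is an $\alpha$-quantile of $q\beta+(1-q)\delta_0$, so

$$\mathrm{CVaR}_\alpha\big(q\beta+(1-q)\delta_0\big)=-\frac q\alpha\,\mathbb E_\beta Z_-.$$

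Substitution and (10) now show that $-z_-$ is visible. By Proposition 1, $\overline{\mathcal F}$ contains $\Lambda^1_y$ for all $y\in(0,\infty)$, and hence also the limits $\min$ and $\mathbb E$.

If $\mathcal F$ is ordered and risk-averse, each member lies between the ends of this path. By (P), it lies on the path, and regularity excludes $\min$. ∎
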